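\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem*{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Val}{Val}

\begin{document}
\title{On a Two-Point Characterization of the Values of Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum differential games with compact control sets and continuous terminal payoff, in which one player uses counter-strategies. Fix a compact convex class of vector fields with common growth and local Lipschitz constants. We prove that a continuous function is the value of a game with dynamics from this class if and only if, for any two positions, the class contains a field along which the function does not increase at the first position and does not decrease at the second, in the sense of Dini derivatives. A dual form of the criterion holds without convexity. This gives an explicit description of the set of all values. We also show that in every dimension $n\geq 2$ the Isaacs condition makes this set strictly smaller.
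\end{abstract}

\section{Introduction}
This paper deals with an inverse problem of the theory of zero-sum differential games. Under standard assumptions a game with terminal payoff has a value function \cite{KS}, which is the minimax (viscosity) solution of a Hamilton--Jacobi equation \cite{Sub,BCD}. We ask which functions $\varphi(t,x)$ arise in this way, and from which dynamics.

Yu.~Averboukh \cite{Av} (see also \cite{Av2}) gave a criterion for locally Lipschitz functions whose terminal section has sublinear growth. He recovers a part of the Hamiltonian from the limits of gradients of $\varphi$. Then $\varphi$ is a value exactly when this partial Hamiltonian is well defined and has a suitable extension to the sub- and superdifferentials of $\varphi$. The criterion thus contains an unknown function; the explicit extension proposed in \cite{Av} is used only for a sufficient condition. He also proved that for $n=1$ the Isaacs condition does not change the set of values. The related works known to us start from a given Hamiltonian. They represent it in max-min form \cite{ES,GT}, or reconstruct the data of the Cauchy problem \cite{EZ}.

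We improve Averboukh's theorem in three respects. Our criterion contains no unknown extension: it is checked at two positions at a time. It applies to all continuous functions. Finally, the vector fields of the game may be required to lie in any prescribed compact class with common growth and local Lipschitz constants. In particular, we characterize the values of games with a given convex compact set of velocities, a given Lipschitz constant and a given modulus of continuity in time, without loss in these bounds. We also show that the result of \cite{Av} on the Isaacs condition fails for every $n\geq2$.

The passage from a two-point property to a max-min formula is a classical idea. It underlies the lattice version of the Stone--Weierstrass theorem and S.~Ovchinnikov's representation of piecewise linear functions \cite[Lemma 4.1]{Ov}. Directional derivatives of the value, and pairwise intersecting sets of velocities at a single position, are basic tools in the theory of A.I.~Subbotin \cite{Sub}. We apply these ideas to sets of vector fields determined by $\varphi$ alone.

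\section{Preliminaries}
Put $Z\triangleq[t_0,\vartheta_0]\times\R^n$ and $Z^\circ\triangleq(t_0,\vartheta_0)\times\R^n$. Positions are written as $z=(t,x)$, $z'=(t',x')$. A \emph{game} consists of a system
$$\dot x=f(t,x,u,v),\qquad u\in P,\quad v\in Q,$$
and a payoff $\sigma(x(\vartheta_0))$, which the player $U$ minimizes and the player $V$ maximizes. Here $P$ and $Q$ are nonempty compact subsets of finite-dimensional spaces, $\sigma$ is continuous, and
\begin{itemize}
\item[F1.] $f$ is continuous;
\item[F2.] $f$ is Lipschitz in $x$ on every ball, uniformly in $(t,u,v)$;
\item[F3.] $\|f(t,x,u,v)\|\leq\Lambda_f(1+\|x\|)$ for some constant $\Lambda_f$.
\end{itemize}

As in \cite{Av}, $\Val^f$ is the value when $U$ uses counter-strategies and $V$ uses feedback strategies, and $\Val^s$ is the value when these classes are interchanged. The corresponding Hamiltonians are
$$H^{(-)}(z,s)\triangleq\max_{v\in Q}\min_{u\in P}\langle s,f(z,u,v)\rangle,\qquad
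H^{(+)}(z,s)\triangleq\min_{u\in P}\max_{v\in Q}\langle s,f(z,u,v)\rangle.$$
The Isaacs condition is the identity $H^{(-)}=H^{(+)}$. It implies $\Val^f=\Val^s$.

Let $\varphi:Z\to\R$ be continuous and $z\in Z^\circ$. The subdifferential $D^-\varphi(z)$ consists of the pairs $(a,s)\in\R\times\R^n$ such that
$$\varphi(t+\tau,x+y)\geq\varphi(t,x)+a\tau+\langle s,y\rangle+o(|\tau|+\|y\|).$$
The reverse inequality defines the superdifferential $D^+\varphi(z)$. Put
$$\D^\pm\triangleq\{(z,a,s):z\in Z^\circ,\ (a,s)\in D^\pm\varphi(z)\}.$$
Both sets are nonempty, since a sufficiently steep paraboloid centered in $Z^\circ$ touches the graph of $\varphi$ locally from the required side.

We use two known facts; see \cite{KS,Sub,BCD,ES}. They are often stated for bounded data. This makes no difference, since by F3 the motions issuing from a bounded set stay in a bounded set, and the comparison principle holds in the corresponding domain of dependence.

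\medskip
\noindent\textit{Fact 1.} $\Val^f$ is the unique continuous function $\varphi$ such that $\varphi(\vartheta_0,\cdot)=\sigma$ and, with $H=H^{(-)}$,
\begin{align}
a+H(z,s)&\leq0\qquad\forall(z,a,s)\in\D^-,\label{U}\\
a+H(z,s)&\geq0\qquad\forall(z,a,s)\in\D^+.\label{L}
\end{align}
The same holds for $\Val^s$ with $H=H^{(+)}$.

\medskip
\noindent\textit{Fact 2.} The function $\varphi=\Val^f$ is also the value in nonanticipative strategies of $U$, and for $0<\delta\leq\vartheta_0-t$
\begin{equation}\label{DPP}
\varphi(z)=\inf_\alpha\sup_{v(\cdot)}\varphi\bigl(t+\delta,\,y(\delta;z,\alpha[v],v)\bigr).
\end{equation}
Here the controls are measurable functions on $[0,\delta]$, the map $\alpha$ runs over the nonanticipative maps from controls of $V$ to controls of $U$, and $y(\cdot;z,u,v)$ solves
$$\dot y(\tau)=f(t+\tau,y(\tau),u(\tau),v(\tau)),\qquad y(0)=x.$$

\medskip
For $z\in Z^\circ$ and $w\in\R^n$ the lower Dini derivative is
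$$d^-\varphi(z;w)\triangleq\liminf_{\delta\downarrow0,\ \bar w\to w}\frac{\varphi(t+\delta,x+\delta\bar w)-\varphi(t,x)}{\delta}.$$
The upper derivative $d^+\varphi(z;w)$ is the corresponding upper limit. The sets of \emph{descent} and \emph{ascent velocities} are
$$W^-(z)\triangleq\{w:d^-\varphi(z;w)\leq0\},\qquad W^+(z)\triangleq\{w:d^+\varphi(z;w)\geq0\}.$$
They are closed, because $d^-\varphi(z;\cdot)$ is lower semicontinuous and $d^+\varphi(z;\cdot)$ is upper semicontinuous.

We write $\dist(A,B)\triangleq\inf\{\|w-w'\|:w\in A,\ w'\in B\}$; this is $+\infty$ if either set is empty. By $\Omega$ we denote the set of continuous even subadditive functions $\omega:\R\to[0,\infty)$ with $\omega(0)=0$.

\section{Main Result}\label{sect_main}
Equip $C(Z,\R^n)$ with the metrizable topology of locally uniform convergence. An \emph{admissible class} is a nonempty compact set $\G\subset C(Z,\R^n)$ whose elements satisfy F2 and F3 with common constants. A game is a \emph{$\G$-game} if $f(\cdot,u,v)\in\G$ for all $u\in P$, $v\in Q$. Every game is a $\G$-game for some admissible class, namely the set of its own fields $f(\cdot,u,v)$.

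\begin{Th}
Let $\varphi:Z\to\R$ be continuous and let $\G$ be an admissible class. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\varphi=\Val^f$ for some $\G$-game.
\item[\rm(b)] $\varphi=\Val^s$ for some $\G$-game.
\item[\rm(c)] For any $(z,a,s)\in\D^-$ and $(z',a',s')\in\D^+$ there is $g\in\G$ such that
$$a+\langle s,g(z)\rangle\leq0\leq a'+\langle s',g(z')\rangle.$$
\end{itemize}
If $\G$ is convex, they are also equivalent to the following one.
\begin{itemize}
\item[\rm(d)] For any $z,z'\in Z^\circ$ there is $g\in\G$ such that $g(z)\in W^-(z)$ and $g(z')\in W^+(z')$.
\end{itemize}
In {\rm(a)} and {\rm(b)} one can take $P=Q=[0,1]$ if $\G$ is convex, and finite $P$, $Q$ if $\G$ is finite.
\end{Th}

We first apply the theorem to the problem of \cite{Av}, where the dynamics is not prescribed. Let $\mathrm{VALF}_C$ and $\mathrm{VALS}_C$ be the sets of the functions $\Val^f$ and $\Val^s$ of all games. Let $\mathrm{Lip}_B$ be the set of locally Lipschitz $\varphi$ with $|\varphi(\vartheta_0,x)|=O(1+\|x\|)$. The set characterized in \cite{Av} is $\mathrm{VALF}=\mathrm{VALF}_C\cap\mathrm{Lip}_B$. For $\Lambda>0$ put
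$$W^\pm_\Lambda(z)\triangleq\{w\in W^\pm(z):\|w\|\leq\Lambda(1+\|x\|)\}.$$

\begin{coll}\label{c_all}
The sets $\mathrm{VALF}_C$ and $\mathrm{VALS}_C$ are equal. A continuous function $\varphi$ belongs to them if and only if there are $\Lambda>0$ and, for every $R\in\mathbb N$, a number $L_R\geq0$ and a modulus $\omega_R\in\Omega$ such that
\begin{equation}\label{gap}
\dist\bigl(W^-_\Lambda(z),W^+_\Lambda(z')\bigr)\leq\omega_R(t-t')+L_R\|x-x'\|
\end{equation}
for all $z,z'\in Z^\circ$ with $\|x\|,\|x'\|\leq R$. In this case the game can be chosen with $P=Q=[0,1]$ and with $f$ infinitely differentiable in $x$.
\end{coll}

Thus, for $\varphi\in\mathrm{Lip}_B$, inequality (\ref{gap}) replaces the conditions (E1)--(E4) of \cite{Av} together with the search for an extension. For globally bounded and Lipschitz dynamics the criterion preserves the constants, and it can be stated without derivatives.

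\begin{coll}\label{c_exact}
Let $K\subset\R^n$ be nonempty, convex and compact, let $L\geq0$, $\omega\in\Omega$, and put $\rho(z,z')\triangleq\omega(t-t')+L\|x-x'\|$. For continuous $\varphi$ the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $\varphi=\Val^f$ for a game in which $f$ takes values in $K$ and
$$\|f(z,u,v)-f(z',u,v)\|\leq\rho(z,z')\quad\text{for all }z,z',u,v.$$
\item[\rm(ii)] For any $z,z'\in Z^\circ$ and $0<\delta\leq\vartheta_0-\max\{t,t'\}$ there are $w,w'\in K$ such that $\|w-w'\|\leq e^{L\delta}\rho(z,z')$ and
$$\varphi(t+\delta,x+\delta w)\leq\varphi(z),\qquad\varphi(t'+\delta,x'+\delta w')\geq\varphi(z').$$
\item[\rm(iii)] $\dist\bigl(W^-(z)\cap K,\,W^+(z')\cap K\bigr)\leq\rho(z,z')$ for all $z,z'\in Z^\circ$.
\end{itemize}
\end{coll}

The case $\omega=0$ corresponds to autonomous games. The case $\rho=0$ corresponds to games with simple motions, $\dot x=f(u,v)$.

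Next we describe all $\G$-games with a given value. For $\xi=(z,a,s)\in\D^-$ and $\eta=(z',a',s')\in\D^+$ put
$$A_\xi\triangleq\{g\in\G:a+\langle s,g(z)\rangle\leq0\},\qquad
B_\eta\triangleq\{g\in\G:a'+\langle s',g(z')\rangle\geq0\}.$$
Condition (c) says that every $A_\xi$ meets every $B_\eta$. In particular, these compact sets are then nonempty, and we can define on $Z\times\R^n$
$$H_*(z,s)\triangleq\sup_{\eta\in\D^+}\min_{g\in B_\eta}\langle s,g(z)\rangle,\qquad
H^*(z,s)\triangleq\inf_{\xi\in\D^-}\max_{g\in A_\xi}\langle s,g(z)\rangle.$$

\begin{coll}\label{c_ham}
Let a continuous function $\varphi$ and an admissible class $\G$ satisfy {\rm(c)}. A $\G$-game with $\sigma=\varphi(\vartheta_0,\cdot)$ has $\Val^f=\varphi$ if and only if $H_*\leq H^{(-)}\leq H^*$. Each of $H_*$, $H^*$ is the Hamiltonian $H^{(-)}$ of such a game.
\end{coll}

Let $\mathrm{VALI}\subset\mathrm{VALF}$ consist of the functions in $\mathrm{Lip}_B$ that are values of games satisfying the Isaacs condition. For $n=1$ these two sets are equal \cite[Corollary 3]{Av}.

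\begin{coll}\label{c_isaacs}
If $n\geq2$, then $\mathrm{VALI}\neq\mathrm{VALF}$. Moreover, there is a convex Lipschitz function $\varphi\in\mathrm{VALF}$ such that no game has $\Val^f=\Val^s=\varphi$.
\end{coll}

We do not give a description of $\mathrm{VALI}$ itself for $n\geq2$. Sections \ref{sect_ext} and \ref{sect_game} contain auxiliary constructions, and the statements above are proved in Section \ref{sect_proofs}.

\section{Examples}\label{sect_ex}
\textit{First example: a family of values.}

Let $n=2$ and $c_1,c_2\geq0$. Let $\psi:\R^2\to\R$ be continuous and nondecreasing in each argument. Put
$$\varphi^1(t,x)\triangleq\psi(|x_1|-c_1t,\ c_2t-|x_2|).$$
Given $z$ and $z'$, take $w=(c_1\sgn x_1',\,c_2\sgn x_2)$, where $\sgn0=1$. Along the motion from $z$ with velocity $w$, the first argument of $\psi$ does not increase and the second is constant. Along the motion from $z'$ with the same velocity, the first argument is constant and the second does not decrease. Hence Corollary \ref{c_exact}(ii) holds with $\rho=0$ and $K=[-c_1,c_1]\times[-c_2,c_2]$, and $\varphi^1\in\mathrm{VALF}_C$.

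The family includes the function $t+|x_1|-|x_2|$ treated in \cite{Av}. It also includes functions that are not locally Lipschitz, for instance when $\psi$ is a sum of two Cantor functions.

\medskip
\textit{Second example: one position is not enough.}

Let $n=1$, $t_0=0$, $\vartheta_0=1$ and $\varphi^2(t,x)\triangleq\arctan(x^3+t^2x)$. Then
$$W^-(z)=(-\infty,b(z)],\qquad W^+(z)=[b(z),\infty),\qquad b(z)=-\frac{2tx}{3x^2+t^2}.$$
Since $|b|\leq1$, inequality (\ref{gap}) holds for $z=z'$ with $\Lambda=1$. However, for $z=(\varepsilon,\varepsilon)$ and $z'=(\varepsilon,-\varepsilon)$, $0<\varepsilon<1$, its left-hand side is at least $1$ for every $\Lambda$. Its right-hand side with $R=1$ is $2L_1\varepsilon$. Hence $\varphi^2\notin\mathrm{VALF}_C$.

\medskip
\textit{Third example: a value incompatible with the Isaacs condition.}

Let $n\geq2$. Choose a measurable set $E\subset[0,1]$ such that both $E$ and its complement have positive measure in every subinterval of $[0,1]$ (see \cite{Ru}). Let $\gamma(r)$ be the measure of $E\cap(-\infty,r]$. Define
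$$h(s)\triangleq\begin{cases}s_1\gamma(s_2/s_1),&s_1>0,\\0,&s_1\leq0.\end{cases}$$
This function is continuous and positively homogeneous. It is locally Lipschitz for $s_1>0$. There, almost everywhere, its derivatives in $s_1$ and $s_2$ are $\gamma(r)-r\gamma'(r)$ and $\gamma'(r)$ with $r=s_2/s_1$, and both lie in $[-1,1]$. Hence $h$ is Lipschitz on $\R^n$ with constant $2$. Consider the function given by the Hopf formula \cite{BE}:
\begin{equation}\label{hopf}
\varphi^3(t,x)\triangleq\max_{\|s\|\leq1}\bigl[\langle s,x\rangle+(\vartheta_0-t)h(s)\bigr].
\end{equation}
It is convex, Lipschitz and nonnegative, and $\varphi^3(\vartheta_0,x)=\|x\|$.

We first check that $\varphi^3\in\mathrm{VALF}$. Let $z,z'\in Z^\circ$, and let $s'$ be a maximizer in (\ref{hopf}) at $z'$. By the Lipschitz property and the homogeneity of $h$, for all $s\in\R^n$
$$h(s')-2\|s-s'\|\leq h(s)\leq\beta(s)\triangleq\frac{\varphi^3(z)\|s\|-\langle s,x\rangle}{\vartheta_0-t}.$$
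The function on the left is concave and $\beta$ is convex, so some affine function $c+\langle s,w\rangle$ lies between them. The upper bound gives $c\leq0$ and, by homogeneity, $\langle s,w\rangle\leq\beta(s)$. The lower bound then gives $\|w\|\leq2$ and $\langle s',w\rangle\geq h(s')$. Therefore, for $0<\delta\leq\vartheta_0-\max\{t,t'\}$,
\begin{align*}
\varphi^3(t+\delta,x+\delta w)&\leq\max_{\|s\|\leq1}\bigl[\langle s,x\rangle+(\vartheta_0-t)\beta(s)\bigr]=\varphi^3(z),\\
\varphi^3(t'+\delta,x'+\delta w)&\geq\varphi^3(z')+\delta\bigl(\langle s',w\rangle-h(s')\bigr)\geq\varphi^3(z').
\end{align*}
By Corollary \ref{c_exact} with $\rho=0$, we get $\varphi^3\in\mathrm{VALF}$.

Now suppose that some game has $\Val^f=\Val^s=\varphi^3$. Let $\varphi^3$ be differentiable at $z\in Z^\circ$, and let $s$ be a maximizer in (\ref{hopf}) at $z$. The corresponding affine function touches $\varphi^3$ from below, so the derivative at $z$ is $(-h(s),s)$. Fact 1 gives $H^{(\pm)}(z,s)=h(s)$. The points of differentiability are dense. Let them tend to $(\vartheta_0,\varepsilon e)$, where $\|e\|=1$ and $\varepsilon>0$. The maximizers tend to $e$, which is the only maximizer at the limit position. Hence $H^{(\pm)}(\vartheta_0,\varepsilon e,e)=h(e)$. Put $F(u,v)\triangleq f(\vartheta_0,0,u,v)$. Letting $\varepsilon\to0$ and using homogeneity, we obtain
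$$\max_{v\in Q}\min_{u\in P}\langle s,F(u,v)\rangle=h(s)=\min_{u\in P}\max_{v\in Q}\langle s,F(u,v)\rangle\qquad\forall s\in\R^n.$$

Take $s=(1,r,0,\ldots,0)$ with $r\in[0,1]$. There are $u_r\in P$ and $v_r\in Q$ such that the first two coordinates of $F$ satisfy
$$F_1(u_r,v)+rF_2(u_r,v)\leq\gamma(r)\leq F_1(u,v_r)+rF_2(u,v_r)\qquad\forall u\in P,\ v\in Q.$$
Write these inequalities for $r<r'$ at the pairs $(u_{r'},v_r)$ and $(u_r,v_{r'})$, and subtract. This gives
\begin{equation}\label{quot}
F_2(u_{r'},v_r)\leq\frac{\gamma(r')-\gamma(r)}{r'-r}\leq F_2(u_r,v_{r'}).
\end{equation}
By uniform continuity, there are finite covers $\{P_i\}$ of $P$ and $\{Q_j\}$ of $Q$ such that the oscillation of $F_2$ on each $P_i\times Q_j$ is at most $1/2$. The finitely many sets $\{r:u_r\in P_i,\ v_r\in Q_j\}$ cover $[0,1]$, so one of them is dense in some interval $I$. By (\ref{quot}) and the continuity of $\gamma$, all difference quotients of $\gamma$ on $I$ lie in one segment of length $1/2$. But $\gamma'$ takes both values $0$ and $1$ in $I$, by the choice of $E$. This is a contradiction.

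The argument depends on F1 and on the compactness of $P$ and $Q$. Indeed, every Lipschitz positively homogeneous function is both the inf-sup and the sup-inf of one bounded family of linear functions, if no topology is imposed on the index sets \cite[Theorem 2]{GT}.

\section{Extension of Two Velocities to a Vector Field}\label{sect_ext}
Because of condition (d), velocities need to be extended from two positions only. This can be done by an explicit formula.

\begin{Lm}\label{lm_ext}
Let $\Lambda>0$, $L_R\geq0$ and $\omega_R\in\Omega$ $(R\in\mathbb N)$ be given. There is a convex admissible class $\G$, consisting of fields infinitely differentiable in the phase variable, with the following property. Let $z,z'\in Z$ and $w,w'\in\R^n$ satisfy $\|w\|\leq\Lambda(1+\|x\|)$, $\|w'\|\leq\Lambda(1+\|x'\|)$ and
$$\|w-w'\|\leq\omega_R(t-t')+L_R\|x-x'\|\quad\text{whenever }R\geq\max\{\|x\|,\|x'\|\}.$$
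Then $g(z)=w$ and $g(z')=w'$ for some $g\in\G$.
\end{Lm}
\begin{proof}
Put $m(y)\triangleq(1+\|y\|^2)^{1/2}$. This function is smooth and $1$-Lipschitz, and $m\geq1$. Fix a smooth function $\chi:\R^n\to[0,1]$ with $\chi(y)=1$ for $\|y\|\leq1$ and $\chi(y)=0$ for $\|y\|\geq2$. Fix also a smooth compactly supported map $\Psi:\R^n\to\R^n$ with $\Psi(p)=p$ for $\|p\|\leq2\Lambda$.

Let $z,z',w,w'$ be as in the statement. The vectors $p\triangleq w/m(x)$ and $p'\triangleq w'/m(x')$ have norm at most $2\Lambda$. If $\|x-x'\|\geq1$, put
\begin{equation}\label{far}
g(\tau,y)\triangleq m(y)\bigl[\chi(2(y-x))p+\chi(2(y-x'))p'\bigr].
\end{equation}

If $\|x-x'\|<1$, let $R$ be the least integer with $R\geq\|x\|+1$. Choose a unit vector $e$ with $\langle e,x'-x\rangle=\|x'-x\|$, and put
$$\ell(\tau,y)\triangleq\omega_R(\tau-t)+(L_R+2\Lambda)\langle e,y-x\rangle.$$
Then $\ell(z)=0$. From $m(x)(p-p')=w-w'+(m(x')-m(x))p'$ we get
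$$\|p-p'\|\leq\|w-w'\|+2\Lambda\|x-x'\|\leq\ell(z').$$
So $p'=p+\ell(z')q$ for some $q$ with $\|q\|\leq1$. Put
\begin{equation}\label{near}
g(\tau,y)\triangleq m(y)\chi(y-x)\Psi\bigl(p+\ell(\tau,y)q\bigr).
\end{equation}
In both cases $g(z)=w$ and $g(z')=w'$.

All the fields (\ref{far}), (\ref{near}) satisfy $\|g(\tau,y)\|\leq\max\{4\Lambda,\sup\|\Psi\|\}\,m(y)$. Consider a cylinder $\{(\tau,y)\in Z:\|y\|\leq r\}$. A field (\ref{near}) vanishes near it unless $\|x\|\leq r+2$, and in that case $R\leq r+4$. So only finitely many pairs $(L_R,\omega_R)$ are involved on the cylinder. Consequently all our fields have there a common modulus of continuity, and their derivatives in $y$ of each fixed order have a common bound. These estimates pass to convex combinations and, by the Arzel\`a--Ascoli theorem, to locally uniform limits. Hence the closed convex hull of the fields (\ref{far}), (\ref{near}) is compact and has all the required properties.
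\end{proof}

\section{Construction of a Game with Prescribed Vector Fields}\label{sect_game}
In \cite{ES} and \cite[Lemma 2]{Av} the dynamics is given by a formula involving the Hamiltonian, and its fields need not belong to a given class. In the construction below, the player $V$ chooses a subset of $\G$ and the player $U$ chooses an element of this subset. The choices are made independent by means of the metric projection, as is usual in the parametrization of set-valued maps (cf.\ \cite[Chapter 9]{AF}).

We need three topological facts \cite{Na}. The nonempty closed subsets of a compact metric space $X$ form a compact space $\mathcal K(X)$ in the Hausdorff metric. Every nonempty compact metric space is a continuous image of the Cantor set. If it is also connected and locally connected, then it is a continuous image of $[0,1]$ (the Hahn--Mazurkiewicz theorem).

\begin{Lm}\label{lm_game}
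Let $\mathcal B$ be a nonempty family of nonempty closed subsets of an admissible class $\G$, and let
$$H(z,s)\triangleq\sup_{B\in\mathcal B}\min_{g\in B}\langle s,g(z)\rangle.$$
Then there is a $\G$-game with $H^{(-)}=H$. If $\G$ and all $B\in\mathcal B$ are convex, one can take $P=Q=[0,1]$. If $\G$ is finite, one can take $P$ and $Q$ finite.
\end{Lm}
\begin{proof}
Any continuous map $F:P\times Q\to\G$ defines a function $f(z,u,v)\triangleq F(u,v)(z)$ satisfying F1--F3. So it is enough to construct $F$.

We start with an observation. Let $(X,d)$ be a compact metric space and $\mathcal Q\subset\mathcal K(X)$. Assume that every $p\in X$ has a unique nearest point $\pr(p,A)$ in every $A\in\mathcal Q$. Then $\pr(\cdot,A)$ maps $X$ onto $A$, and $\pr$ is continuous on $X\times\mathcal Q$. Indeed, if $(p_k,A_k)\to(p,A)$, then every limit point $q$ of $\pr(p_k,A_k)$ lies in $A$ and satisfies $d(p,q)=d(p,A)$, so $q=\pr(p,A)$. Note also that the minimum of a fixed continuous function over $A$ depends continuously on $A\in\mathcal K(X)$.

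\textit{General case.} Let $X=\{0,1\}^{\mathbb N}$ with $d(p,q)\triangleq\sum_k3^{-k}|p_k-q_k|$. We identify $X$ with the Cantor set in $[0,1]$. For fixed $p$ the function $d(p,\cdot)$ is injective, so nearest points are unique. Take a continuous surjection $\pi:X\to\G$. Let $\mathcal Q$ be the closure of $\{\pi^{-1}(B):B\in\mathcal B\}$ in $\mathcal K(X)$, and take a continuous surjection $\kappa:X\to\mathcal Q$. Put $P=Q=X$ and
$$F(u,v)\triangleq\pi\bigl(\pr(u,\kappa(v))\bigr).$$
This map is continuous, and
$$H^{(-)}(z,s)=\max_{A\in\mathcal Q}\min_{p\in A}\langle s,\pi(p)(z)\rangle=\sup_{B\in\mathcal B}\min_{g\in B}\langle s,g(z)\rangle.$$

\textit{Convex case.} Let $X=\G$ with the metric of the Hilbert norm
$$\Bigl(\int_Z\|g(t,x)\|^2e^{-\|x\|}\,dt\,dx\Bigr)^{1/2}.$$
By dominated convergence and the compactness of $\G$, this metric induces the original topology. Let $\mathcal Q$ consist of all nonempty closed convex sets $A\subset\G$ such that
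$$\min_{g\in A}\langle s,g(z)\rangle\leq H(z,s)\qquad\forall(z,s)\in Z\times\R^n.$$
Nearest points in such sets are unique. The family $\mathcal Q$ is closed in $\mathcal K(X)$ and contains $\mathcal B$. If $A,A'\in\mathcal Q$, then the sets $(1-\lambda)A+\lambda A'$, $\lambda\in[0,1]$, belong to $\mathcal Q$, since the minimum above is affine in $\lambda$. They form a path whose Lipschitz constant is at most the Hausdorff distance between $A$ and $A'$. Hence $\mathcal Q$ is connected and locally connected, and so is the convex set $\G$. Take continuous surjections $\pi:[0,1]\to\G$ and $\kappa:[0,1]\to\mathcal Q$, and put
$$F(u,v)\triangleq\pr(\pi(u),\kappa(v)).$$
Then $H^{(-)}(z,s)=\max_{A\in\mathcal Q}\min_{g\in A}\langle s,g(z)\rangle=H(z,s)$.

\textit{Finite case.} Identify $P$ with $\G$ and $Q$ with $\mathcal B$. Let $F(g,B)$ be $g$ if $g\in B$, and any element of $B$ otherwise.
\end{proof}

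\section{Games with a Given Value}\label{sect_proofs}
It remains to prove the results of Section \ref{sect_main}. The necessity of (d) rests on the fact that one pair of controls can serve $U$ at one position and $V$ at another.

\begin{Lm}\label{lm_couple}
Let $\varphi=\Val^f$ for some game. Let $z,z'\in Z$, $0<\delta\leq\vartheta_0-\max\{t,t'\}$ and $\varepsilon>0$. There are measurable controls $u(\cdot)$, $v(\cdot)$ on $[0,\delta]$ such that the motions $y=y(\cdot;z,u,v)$ and $\tilde y=y(\cdot;z',u,v)$ satisfy
$$\varphi(t+\delta,y(\delta))\leq\varphi(z)+\varepsilon,\qquad\varphi(t'+\delta,\tilde y(\delta))\geq\varphi(z')-\varepsilon.$$
\end{Lm}
\begin{proof}
By (\ref{DPP}) at $z$, there is a strategy $\alpha$ such that the first inequality holds for every $v(\cdot)$ with $u=\alpha[v]$. The same $\alpha$ is a competitor in (\ref{DPP}) at $z'$. Hence the second inequality holds for some $v(\cdot)$ with $u=\alpha[v]$.
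\end{proof}

\begin{proof}[Proof of the Theorem]
\textit{Necessity.} Consider any $\G$-game, and let $(z,s),(z',s')\in Z\times\R^n$. Choose $v$ attaining the maximum in the definition of $H^{(-)}(z',s')$. Then choose $u$ minimizing $\langle s,f(z,u,v)\rangle$. The field $g=f(\cdot,u,v)\in\G$ satisfies
\begin{equation}\label{two}
\langle s,g(z)\rangle\leq H^{(-)}(z,s),\qquad\langle s',g(z')\rangle\geq H^{(-)}(z',s').
\end{equation}
Together with (\ref{U}) and (\ref{L}), this shows that (a) implies (c).

Now let $\G$ be convex, let (a) hold, and let $z,z'\in Z^\circ$. Apply Lemma \ref{lm_couple} with $\delta=\delta_k\downarrow0$ and $\varepsilon=\delta_k^2$. We obtain controls $u_k$, $v_k$ and motions $y_k$, $\tilde y_k$. Since $\G$ is convex and compact, the averaged fields
$$g_k\triangleq\frac1{\delta_k}\int_0^{\delta_k}f(\cdot,u_k(\tau),v_k(\tau))\,d\tau$$
belong to $\G$, and we may assume that $g_k\to g\in\G$. The motions stay within $O(\delta_k)$ of their initial points, and $f$ is uniformly continuous on compact sets. Therefore
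$$\frac{y_k(\delta_k)-x}{\delta_k}=g_k(z)+o(1)\to g(z),\qquad
\frac{\tilde y_k(\delta_k)-x'}{\delta_k}=g_k(z')+o(1)\to g(z').$$
The inequalities of Lemma \ref{lm_couple} now give $d^-\varphi(z;g(z))\leq0$ and $d^+\varphi(z';g(z'))\geq0$. Thus (a) implies (d).

\textit{Sufficiency.} Let $(z,a,s)\in\D^-$ and $(z',a',s')\in\D^+$. By the definitions, for all $w,w'\in\R^n$
$$a+\langle s,w\rangle\leq d^-\varphi(z;w),\qquad a'+\langle s',w'\rangle\geq d^+\varphi(z';w').$$
Hence (d) implies (c).

Assume (c). Apply Lemma \ref{lm_game} to the family $\{B_\eta:\eta\in\D^+\}$ and put $\sigma\triangleq\varphi(\vartheta_0,\cdot)$. We get a $\G$-game with $H^{(-)}=H_*$. The sets $B_\eta$ are convex whenever $\G$ is, so the control sets can be chosen as claimed.

If $\eta=(z',a',s')\in\D^+$, then
\begin{equation}\label{low}
H_*(z',s')\geq\min_{g\in B_\eta}\langle s',g(z')\rangle\geq-a'.
\end{equation}
If $\xi=(z,a,s)\in\D^-$, then every $B_\eta$ meets $A_\xi$. Hence $\min_{g\in B_\eta}\langle s,g(z)\rangle\leq-a$ for every $\eta$, that is, $H_*(z,s)\leq-a$. So (\ref{U}) and (\ref{L}) hold, and $\varphi=\Val^f$ by Fact 1. This proves (a).

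Finally, interchanging the players and changing the sign of the payoff shows that (b) for $\varphi$ is equivalent to (a) for $-\varphi$. Since $D^\pm(-\varphi)=-D^\mp\varphi$, condition (c) is the same for $\varphi$ and $-\varphi$. Hence (b) is equivalent to (c), with the same choice of control sets.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_all}]
The equality of the two sets follows from the equivalence of (a) and (b).

Let $\varphi=\Val^f$ for some game. Take $\Lambda>0$ with $\Lambda\geq\Lambda_f$. Let $L_R$ be the Lipschitz constant of $f$ in $x$, and $\omega_R\in\Omega$ its modulus of continuity in $t$, both taken over $\|x\|\leq R$ and all the other variables. Let $\G$ consist of all fields $g$ with $\|g(z)\|\leq\Lambda(1+\|x\|)$ and
$$\|g(z)-g(z')\|\leq\omega_R(t-t')+L_R\|x-x'\|\quad\text{whenever }\|x\|,\|x'\|\leq R.$$
This class is convex, and it is admissible by the Arzel\`a--Ascoli theorem. Our game is a $\G$-game, so (d) gives (\ref{gap}).

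Conversely, assume (\ref{gap}) and take the class $\G$ of Lemma \ref{lm_ext}. For $z,z'\in Z^\circ$ the sets $W_\Lambda^-(z)$ and $W_\Lambda^+(z')$ are nonempty and compact. A pair $w$, $w'$ realizing the distance between them satisfies the assumptions of that lemma. So (d) holds, and the theorem gives a $\G$-game with $P=Q=[0,1]$ and value $\varphi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_exact}]
Assume (i). Take the motions of Lemma \ref{lm_couple} and put
$$\mu(\tau)\triangleq\omega(t-t')+L\|y(\tau)-\tilde y(\tau)\|.$$
The velocities of the two motions at time $\tau$ differ by at most $\mu(\tau)$. Hence $\mu(\tau)\leq\rho(z,z')+L\int_0^\tau\mu$, and Gronwall's inequality gives $\mu\leq e^{L\delta}\rho(z,z')$ on $[0,\delta]$. So the mean velocities $w=(y(\delta)-x)/\delta$ and $w'=(\tilde y(\delta)-x')/\delta$ differ by at most $e^{L\delta}\rho(z,z')$. They lie in $K$ by convexity. Letting $\varepsilon\to0$ along a sequence for which $w$ and $w'$ converge, we obtain (ii).

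Assume (ii), and let $\delta\to0$ along a sequence for which $w$ and $w'$ converge. The limits belong to $W^-(z)\cap K$ and $W^+(z')\cap K$ respectively. This gives (iii).

Assume (iii). The function $\rho$ is a continuous pseudometric on $Z$. The fields $g:Z\to K$ with $\|g(\zeta)-g(\zeta')\|\leq\rho(\zeta,\zeta')$ for all $\zeta,\zeta'$ form a convex admissible class $\G$. Given $z,z'\in Z^\circ$, take a pair $w$, $w'$ realizing the distance in (iii). If $\rho(z,z')=0$, then $w=w'$ and we put $g\equiv w$. Otherwise put
$$g(\zeta)\triangleq w+\min\Bigl\{1,\frac{\rho(\zeta,z)}{\rho(z',z)}\Bigr\}(w'-w).$$
Then $g\in\G$, $g(z)=w$ and $g(z')=w'$. So (d) holds, and the theorem gives (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_ham}]
Let a $\G$-game have $\Val^f=\varphi$. Apply (\ref{two}) with arbitrary $(z,s)$ and with $(z',s')$ taken from $\eta\in\D^+$. By (\ref{L}) the resulting field lies in $B_\eta$, whence $H_*\leq H^{(-)}$. Now apply (\ref{two}) with $(z,s)$ taken from $\xi\in\D^-$ and with arbitrary $(z',s')$. By (\ref{U}) the field lies in $A_\xi$, whence $H^{(-)}\leq H^*$.

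Conversely, let $H_*\leq H^{(-)}\leq H^*$. Then (\ref{low}) gives (\ref{L}). For $\xi=(z,a,s)\in\D^-$ we have $H^*(z,s)\leq\max_{g\in A_\xi}\langle s,g(z)\rangle\leq-a$, which gives (\ref{U}). By Fact 1, $\Val^f=\varphi$.

A game with value $\varphi$ and $H^{(-)}=H_*$ was built in the proof of the theorem; in particular, $H_*\leq H^*$. To obtain $H^*$, consider the closed sets
$$C_{z',s'}\triangleq\{g\in\G:\langle s',g(z')\rangle\geq H^*(z',s')\},\qquad(z',s')\in Z\times\R^n.$$
By the definition of $H^*$, each of them meets every $A_\xi$. Hence
$$\min_{g\in C_{z',s'}}\langle s,g(z)\rangle\leq H^*(z,s),$$
with equality for $(z',s')=(z,s)$. Lemma \ref{lm_game} applied to this family gives a $\G$-game with $H^{(-)}=H^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_isaacs}]
The function $\varphi^3$ of Section \ref{sect_ex} has the stated properties. Since the Isaacs condition implies $\Val^f=\Val^s$, it does not belong to $\mathrm{VALI}$.
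\end{proof}

\begin{thebibliography}{99}
\bibitem{KS} {\it Krasovskii N.N., Subbotin A.I.} Game-Theoretical Control Problems. New York: Springer, 1988.

\bibitem{Sub} {\it Subbotin A.I.} Generalized Solutions of First-Order PDEs. The Dynamical Optimization Perspective. Boston: Birkh\"auser, 1995.

\bibitem{BCD} {\it Bardi M., Capuzzo-Dolcetta I.} Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations. Boston: Birkh\"auser, 1997.

\bibitem{Av} {\it Averboukh Yu.} On a structure of the set of differential games values // arXiv:0811.1747, 2008.

\bibitem{Av2} {\it Averboukh Yu.V.} Differential games with a given value function // Proc. Steklov Inst. Math. 2009. V. 265, suppl. 1. Pp. S40--S55.

\bibitem{ES} {\it Evans L.C., Souganidis P.E.} Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations // Indiana Univ. Math. J. 1984. V. 33. Pp. 773--797.

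\bibitem{GT} {\it Gorokhovik V.V., Trafimovich M.} Saddle representations of positively homogeneous functions by linear functions // arXiv:1710.06133, 2017.

\bibitem{EZ} {\it Esteve C., Zuazua E.} The inverse problem for Hamilton--Jacobi equations and semiconcave envelopes // arXiv:2003.06914, 2020.

\bibitem{Ov} {\it Ovchinnikov S.} Max-min representation of piecewise linear functions // arXiv:math/0009026, 2000.

\bibitem{Ru} {\it Rudin W.} Well-distributed measurable sets // Amer. Math. Monthly. 1983. V. 90. Pp. 41--42.

\bibitem{BE} {\it Bardi M., Evans L.C.} On Hopf's formulas for solutions of Hamilton--Jacobi equations // Nonlinear Anal. 1984. V. 8. Pp. 1373--1381.

\bibitem{AF} {\it Aubin J.-P., Frankowska H.} Set-Valued Analysis. Boston: Birkh\"auser, 1990.

\bibitem{Na} {\it Nadler S.B., Jr.} Continuum Theory: An Introduction. New York: Marcel Dekker, 1992.
\end{thebibliography}
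\end{document}
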